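\documentclass[reqno]{amsart}
\usepackage{amsthm,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bdry}{bdry}
\DeclareMathOperator*{\Limsup}{Lim\,sup}
\DeclareMathOperator*{\Liminf}{Lim\,inf}

\begin{document}

\title[Epi-Smoothing without Spurious Stationary Points]{Epi-Smoothing of Lower Semicontinuous Functions without Spurious Stationary Points}
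\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Burke and Hoheisel observed that the gradient limits of an epi-smoothing function contain the limiting subdifferential, and obtained equality for convex composite functions under a constraint qualification. Equality is impossible in general. We show that, in two or more variables, its consequence for stationarity can nevertheless be secured for every proper lower semicontinuous function: there is a $C^\infty$ epi-smoothing function, which also converges almost everywhere, whose gradient norms epi-converge to the limiting slope. This is a special case of a separation theorem. In three or more variables, an open, fiberwise convex set of $1$-jets can be avoided by an epi-smoothing function if and only if it is avoided by the subgradients. In the plane the same holds under one further hypothesis, which cannot be omitted. It follows that the limiting subdifferential is exactly the part of the gradient limit common to all epi-smoothing functions, and that the viscosity supersolutions of convex Hamilton--Jacobi equations are exactly the epi-limits of smooth approximate supersolutions. A converse shows that convexity is necessary.
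\end{abstract}

\keywords{smoothing method, epi-convergence, gradient consistency, limiting subdifferential, slope, viscosity supersolution, penalty function}
\subjclass[2020]{49J52, 49J45, 49L25, 90C26, 90C30}

\maketitle

\section{Introduction}\label{sec:intro}

A smoothing method replaces a nonsmooth or extended real-valued function $f$ on $\R^n$ by smooth functions $s(\cdot,\mu)$ and computes points $x^k$ with $\nabla_xs(x^k,\mu_k)\to0$ as $\mu_k\downarrow0$. The basic question is whether the cluster points of $\{x^k\}$ are stationary for $f$. Burke and Hoheisel \cite{BH} posed it for {\em epi-smoothing functions}, which are required only to epi-converge to $f$, and for stationarity in the sense of the limiting (Mordukhovich) subdifferential $\partial f$. They noted that one always has
\begin{equation}\label{eq:incl}
\partial f(\bar x)\subset G_s(\bar x):=\Limsup_{x\to\bar x,\ \mu\downarrow0}\nabla_xs(x,\mu).
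\end{equation}
For convex functions, and for convex composite functions under a constraint qualification, they answered the question by constructing $s$ with equality in \eqref{eq:incl}. This equality is a form of the {\em gradient consistency} of Chen \cite{Chen}.

Such results rest on Attouch's theorem \cite[Theorem 12.35]{RW} or its extensions \cite{Pol}, and so concern subdifferentially regular functions. Without regularity, the general constructions known to us lead to the larger Clarke subdifferential. This is so for mollification \cite{ENW}, and Czarnecki and Rifford \cite{CR} showed that every locally Lipschitz function has smooth uniform approximations whose gradients converge graphically to the Clarke subdifferential. For definable families, Schechtman \cite{Sch} proved that $G_s$ admits a variational stratification. Some enlargement of $\partial f$ is inevitable under uniform convergence, since $G_s$ then contains the homological subdifferential of Vichery \cite[Proposition 4.4]{Vic}. For instance, smooth uniform approximations of $-\|x\|$ have stationary points tending to the origin, where every direction is a descent direction. Epi-convergence does not restore equality in \eqref{eq:incl} either (Example \ref{ex:gc}).

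We show that the question about stationarity still has a positive answer for all functions. {\em If $n\ge2$, every proper lower semicontinuous $f$ has a $C^\infty$ epi-smoothing function $s$ such that $\|\nabla_xs(\cdot,\mu)\|$ epi-converges to the lower semicontinuous hull of $\dist(0\mid\partial f(\cdot))$.} When $\gph\partial f$ is closed, the limits of approximate stationary points of $s$ are thus precisely the solutions of $0\in\partial f(x)$. No regularity, Lipschitz continuity, definability or constraint qualification is assumed. For convex functions, epi-convergence of slopes is the subject of \cite{DST}.

The main theorem is more general. Equality in \eqref{eq:incl} asks the gradients to avoid, in the limit, the whole complement of the subdifferential. We prove that they can be made to avoid any open part of this complement that is convex in the gradient variable, with one additional hypothesis when $n=2$. Two characterizations follow. First, \eqref{eq:incl} becomes an equality on intersecting over all $s$, once the graph of $\partial f$ is closed up. Second, viscosity supersolutions of convex Hamilton--Jacobi equations are the epi-limits of smooth approximate supersolutions. The stability of supersolutions under such limits is classical \cite[Section 6]{CIL}, and so is the smoothing of {\em sub}solutions by convolution, see \cite[Appendix A]{DFIZ}. Convolution does not preserve supersolutions.

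The smoothing functions have the form $\phi+i\,\beta\circ\rho$. Here $\phi$ is a mollified Moreau envelope, and the second term penalizes an artificial constraint $\rho\le0$. The feasible set fills almost all of a large ball and is invariant under a suitable descent flow. Its complement is connected, which allows the critical points of $\rho$ outside the feasible set to be moved out of the ball. Several ingredients are borrowed. Descent directions are taken from the Moreau envelope as in \cite{CLSS}. Domains with inward pointing vector fields are the patches of Ancona and Bressan \cite{AB}, and smooth feedbacks that succeed from most initial states appear in \cite{Rif,KV}. Moving critical points toward infinity is a classical device of differential topology.

Section \ref{sec:prelim} fixes the terminology. In Section \ref{sec:trap} we construct the feasible sets just described, and in Section \ref{sec:main} we use them to prove the separation theorem, Theorem \ref{th:main}. Section \ref{sec:cons} derives the results on slopes, subgradients and supersolutions. Section \ref{sec:sharp} shows that the hypotheses are needed, and Section \ref{sec:opt} treats constrained optimization.

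{\em Notation:} The closed Euclidean unit ball is $\B$, the Lebesgue measure of $S\subset\R^n$ is $|S|$, and its indicator function is $\delta(\cdot\mid S)$. The distance $\dist(x\mid S)$ is $+\infty$ when $S=\emptyset$. Outer and inner set limits are as in \cite[Chapter 4]{RW}. We write lsc for lower semicontinuous, and from now on smooth means $C^\infty$. Unless stated otherwise, $n\ge2$.

\section{Preliminaries}\label{sec:prelim}

Let $f:\R^n\to\R\cup\{+\infty\}$ be proper and lsc. A sequence $\{g_k\}$ {\em epi-converges} to $f$ if, for each $x$, we have $\liminf g_k(x^k)\ge f(x)$ for all $x^k\to x$ and $\limsup g_k(x^k)\le f(x)$ for some $x^k\to x$. In this case, for $Q$ compact and $h$ continuous,
\begin{equation}\label{eq:lower}
h<f\ \text{ on }Q\quad\Longrightarrow\quad h<g_k\ \text{ on }Q\ \text{ for all large }k .
\end{equation}
Following \cite{BH}, we call $s:\R^n\times(0,\infty)\to\R$ an {\em epi-smoothing function} for $f$ if each $s(\cdot,\mu)$ is $C^1$ and $s(\cdot,\mu_k)$ epi-converges to $f$ whenever $\mu_k\downarrow0$.

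For $x\in\dom f$, the {\em regular subdifferential} $\hat\partial f(x)$ consists of the $v$ with $f(y)\ge f(x)+\ip{v}{y-x}+o(\|y-x\|)$. The {\em limiting subdifferential} $\partial f(x)$ consists of the limits of $v^k\in\hat\partial f(x^k)$ with $x^k\to x$ and $f(x^k)\to f(x)$. Both are empty off $\dom f$. We denote by $\tilde\partial f$ the mapping whose graph is the closure of $\gph\partial f$. It equals $\partial f$ if, for example, $\dom f$ is closed and $f$ is continuous relative to it.

To keep track of function values, including those that diverge, we work in the locally compact metrizable space
\[
J:=\R^n\times(-\infty,+\infty]\times\R^n .
\]
The {\em fibers} of $U\subset J$ are the sets $U(x,r):=\{v\mid(x,r,v)\in U\}$, and its {\em base} is its projection to the first factor. The {\em jet} of a differentiable function $g$ at $x$ is $jg(x):=(x,g(x),\nabla g(x))$.

\begin{definition}[Limiting jets]
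The set $\Gamma_f$ is the closure in $J$ of $\{(x,f(x),v)\mid v\in\hat\partial f(x)\}$. For an epi-smoothing function $s$, the set $\Lambda_s$ consists of all limits in $J$ of sequences $(x^k,s(x^k,\mu_k),\nabla_xs(x^k,\mu_k))$ with $\mu_k\downarrow0$.
\end{definition}

For $x\in\dom f$ we have $\Gamma_f(x,f(x))=\partial f(x)$. Since $f$ is locally bounded below, \eqref{eq:lower} and the compactness of the intervals $[c,+\infty]$ give
\begin{equation}\label{eq:proj}
\bigcup_r\Gamma_f(x,r)=\tilde\partial f(x),\qquad \bigcup_r\Lambda_s(x,r)=G_s(x)\qquad\forall x\in\R^n.
\end{equation}
The following form of \eqref{eq:incl} is well known, cf.\ \cite[Corollary 8.47]{RW} and \cite[Lemma 3.4]{BH}.

\begin{lemma}\label{lem:incl}
If $C^1$ functions $g_k$ epi-converge to $f$, then each point of $\Gamma_f$ is the limit of a sequence $jg_k(x^k)$. In particular, $\Gamma_f\subset\Lambda_s$ for every epi-smoothing function $s$.
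\end{lemma}

\begin{proof}
Inner limits are closed, so it suffices to consider $(x,f(x),v)$ with $v\in\hat\partial f(x)$. By \cite[Proposition 8.5]{RW} there is a $C^1$ function $h$ with $\nabla h(x)=v$ such that $x$ is the only minimizer of $f-h$ on a closed ball centered at $x$. Let $x^k$ minimize $g_k-h$ on this ball. The two inequalities defining epi-convergence give $x^k\to x$ and $g_k(x^k)\to f(x)$. For large $k$ we then have $\nabla g_k(x^k)=\nabla h(x^k)\to v$.
\end{proof}

We now name the sets that our smoothing functions will avoid.

\begin{definition}[Obstacle]\label{def:obs}
A set $U\subset J$ is an {\em obstacle} if
\begin{itemize}
\item[a)] every fiber $U(x,r)$ is convex (possibly empty), and
\item[b)] in case $n=2$, there is a $C^1$ function $\psi$ on an open set containing the base of $U$ such that $\nabla\psi(x)\in U(x,r)$ whenever $U(x,r)\ne\emptyset$.
\end{itemize}
\end{definition}

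Condition b) holds with a linear $\psi$ if the nonempty fibers have a common point.

\section{Trapping Regions for Semiconcave Functions}\label{sec:trap}

Throughout this section we make the following assumptions.
\begin{enumerate}
\item[(A)] $e=\frac\kappa2\|\cdot\|^2+q$, where $\kappa>0$ and $q:\R^n\to\R$ is concave and globally Lipschitz. We write $E$ for the set of points where $e$ is differentiable, and $\mathcal G_e$ for the closure of $\{je(x)\mid x\in E\}$.
\item[(B)] $Z\subset J$ is a compact obstacle with $Z\cap\mathcal G_e=\emptyset$.
\end{enumerate}
The set $E$ has full measure. Let $\partial^+e(x):=\kappa x-\partial(-q)(x)$ be the superdifferential. This mapping is nonempty-valued and locally bounded, has closed graph, equals $\{\nabla e(x)\}$ on $E$, and satisfies
\begin{equation}\label{eq:mono}
\ip{p'-p}{x'-x}\le\kappa\|x'-x\|^2\qquad\forall p\in\partial^+e(x),\ p'\in\partial^+e(x').
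\end{equation}
Put $K(x):=Z(x,e(x))$ and $D:=\{x\mid K(x)\ne\emptyset\}$. Both $\gph K$ and $D$ are compact. The descent directions relative to the obstacle are given by
\[
T(x):=\{d\in\R^n\mid\ip{p-z}{d}<0\quad\forall p\in\partial^+e(x),\ z\in K(x)\}.
\]
Each $T(x)$ is convex and invariant under multiplication by positive scalars. It may be empty, and it equals $\R^n$ for $x\notin D$. By the closedness and local boundedness of $\partial^+e$ and $K$, the graph of $T$ is open.

An oriented segment $[x,y]$ with $x\ne y$ is {\em admissible} if $y-x\in T(w)$ for all $w\in[x,y]$. This property passes to subsegments and is stable under small perturbations of $x$ and $y$. A polygonal path is admissible if all its edges are.

\begin{definition}[Trap]\label{def:trap}
A nonempty compact set $A=\{\rho\le0\}$, with $\rho:\R^n\to\R$ smooth, is a {\em trap} if
\begin{itemize}
\item[a)] $T(x)\ne\emptyset$ for all $x\in A$,
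\item[b)] whenever $\rho(x)=0$, there is $d\in T(x)$ with $\ip{\nabla\rho(x)}{d}<0$,
\item[c)] $\R^n\setminus A$ is connected.
\end{itemize}
\end{definition}

By b), $\bdry A=\{\rho=0\}$ is a smooth hypersurface, and at each of its points some $d\in T(x)$ points strictly into $A$. Any smooth $\rho$ with $A=\{\rho\le0\}$ and with $0$ as a regular value is called a {\em defining function}. Every compact domain with smooth boundary has one, and b) does not depend on its choice.

Our aim is a trap that fills almost all of a given ball. We start with a small trap that can be reached from almost every point.

\begin{lemma}\label{lem:seed}
For each $R>0$ there is a trap $A_0$ such that every $x\in E\cap R\B$ is the initial point of an admissible polygonal path ending in $\inte A_0$.
\end{lemma}

\begin{proof}
Enlarging $R$, we may assume that $D\subset R\B$.

{\em Step 1: finitely many targets suffice.} Let $(\bar x,e(\bar x),\bar p)\in\mathcal G_e$ with $\bar x\in R\B$. By (B), $\bar p$ lies outside the compact convex set $K(\bar x)$. Hence there are a unit vector $\bar d$ and $\eta>0$ with $\ip{\bar p-z}{\bar d}\le-2\eta$ for all $z\in K(\bar x)$. As $\gph K$ is compact, there is $\delta\in(0,\eta/(2\kappa))$ such that
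\[
\ip{p-z}{d}<-\eta\quad\text{whenever}\quad z\in K(w)\ \text{ and }\ \|w-\bar x\|,\ \|p-\bar p\|,\ \|d-\bar d\|<\delta .
\]
Since $E$ is dense, we can choose $y\in E$ with $0<\|y-\bar x\|<\delta$ such that $(y-\bar x)/\|y-\bar x\|$ is at distance less than $\delta$ from $\bar d$.

Suppose that $x\in E$ and that $(x,\nabla e(x))$ is sufficiently close to $(\bar x,\bar p)$. Put $d:=(y-x)/\|y-x\|$. For $w=x+td\in[x,y]$, $p'\in\partial^+e(w)$ and $z\in K(w)$ we have
\[
\ip{p'-z}{d}\le\ip{\nabla e(x)-z}{d}+\kappa t<-\eta+2\kappa\delta<0 .
\]
The first inequality is \eqref{eq:mono} when $t>0$, and is an equality when $t=0$. Thus $[x,y]$ is admissible.

The part of $\mathcal G_e$ over $R\B$ is compact. Passing to a finite subcover, we obtain a finite set $N\subset E$ and a map $\tau:E\cap R\B\to N$ such that $[x,\tau(x)]$ is always admissible.

{\em Step 2: the limit set.} The iterates of a point under $\tau$ either reach $N\setminus R\B$ or enter one of finitely many periodic orbits. Each periodic orbit spans a closed admissible polygon. Let $F$ consist of $N\setminus R\B$ together with one point outside $D$ from each of these polygons that is not contained in $D$. Then $F$ is finite and disjoint from $D$. Let $P_1,\dots,P_m$ be the polygons contained in $D$.

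If $n=2$, then $m=0$. Indeed, $\nabla\psi(w)\in K(w)$ on $D$, and the directional derivative of $e$ is $e'(w;d)=\min_{p\in\partial^+e(w)}\ip{p}{d}$. So $e-\psi$ strictly decreases along every admissible segment in $D$.

If $n\ge3$, parametrize each $P_i$ by a periodic piecewise affine map and mollify it. Near a vertex, the new velocity is a convex combination of the two adjacent edge velocities, and both of these belong to $T(w)$ for all $w$ near that vertex. We thus obtain smooth closed curves $c_i$, as close to $P_i$ as we like, with
\begin{equation}\label{eq:curve}
c_i'(t)\in T(c_i(t))\qquad\forall t.
\end{equation}
This condition is open in the $C^1$ topology. Embeddings of a compact one-dimensional manifold into $\R^n$ are $C^1$-dense for $n\ge3$ \cite[Chapter 2]{Hir}, so we may take the $c_i$ embedded and pairwise disjoint. If they are close enough to the $P_i$, they miss $F$. Moreover, for a fixed edge $[a,b]$ of $P_i$, some point $c_i(t)$ is then so close to $b$ that $[a,c_i(t)]$ is admissible.

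In both cases, let $\Sigma$ be the union of $F$ and the curves $c_i$. Every point of $E\cap R\B$ is joined to $\Sigma$ by an admissible polygonal path. The components of $\Sigma$ are compact submanifolds of codimension at least two, so $\R^n\setminus\Sigma$ is connected.

{\em Step 3: thickening.} Put $A_0:=\Sigma+\delta'\B$. For small $\delta'>0$ this is a closed tubular neighborhood of $\Sigma$. Its boundary is smooth, and its complement is diffeomorphic to $\R^n\setminus\Sigma$, hence connected. The balls around the points of $F$ miss $D$, so $T=\R^n$ on them. By \eqref{eq:curve} and compactness, for small $\theta,\delta'>0$ we have
\[
c_i'(t)-\theta\nu\in T(x)\quad\text{whenever}\quad\|\nu\|=1,\ \|x-c_i(t)\|\le\delta'.
\]
At a boundary point $c_i(t)+\delta'\nu$ with $\nu\perp c_i'(t)$, the outer normal is $\nu$, so this vector points strictly inward. Hence $A_0$ is a trap.
\end{proof}

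The next result enlarges a trap without changing its topology. For an open set $O$ and $d\neq0$, define the open set
\[
S(O,d):=\{x\mid x+d\in O\ \text{ and }\ [x,x+d]\text{ is admissible}\}.
\]

\begin{lemma}\label{lem:absorb}
Let $A$ be a trap, $d\ne0$ and $\eps>0$. Then there is a trap $A'\supset A$ with $|S(\inte A,d)\setminus A'|<\eps$.
\end{lemma}

\begin{proof}
Let $\rho$ be a defining function for $A$, and write $S:=S(\inte A,d)$, which is bounded. Since $T$ has open graph and convex values, a partition of unity gives a smooth vector field $Y$ on an open set $W_0\supset A$ with $Y(x)\in T(x)$ on $W_0$ and $\ip{\nabla\rho}{Y}<0$ on $\bdry A$.

Sard's theorem, applied to the orthogonal projection of $\bdry A$ to $d^\perp$, shows that almost every line parallel to $d$ is transversal to $\bdry A$. Choose a compact set $S'\subset S\setminus A$, consisting of points on such lines, with $|S\setminus(A\cup S')|<\eps$. For $x\in S'$ let $t(x)\in(0,1)$ be the first time at which $x+td\in A$. By transversality, $\ip{\nabla\rho}{d}<0$ at $x+t(x)d$, and $t(\cdot)$ is continuous on $S'$. Therefore
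\[
L:=\{x+td\mid x\in S',\ 0\le t\le t(x)\}
\]
is compact. It has an open neighborhood $W_1$ such that $d\in T(x)$ on $W_1$ and $\ip{\nabla\rho}{d}<0$ on $W_1\cap\bdry A$.

Take smooth $\chi_0,\chi_1:\R^n\to[0,1]$ with compact supports in $W_0$ and $W_1$, equal to $1$ on $A$ and on $L$, respectively. Put
\[
X:=\chi_1d+(1-\chi_1)\chi_0Y .
\]
This vector field is smooth and compactly supported, and $X(x)\in T(x)\cup\{0\}$ everywhere. Moreover, $X=d$ on $L$ and $\ip{\nabla\rho}{X}<0$ on $\bdry A$. Its flow $\Phi_t$ thus maps $A$ into itself for $t\ge0$, and carries each $x\in S'$ into $A$ at time $t(x)$. Consequently,
\[
A':=\Phi_{-1}(A)=\{\rho\circ\Phi_1\le0\}\supset A\cup S'.
\]

It remains to see that $A'$ is a trap. It is compact with connected complement because $\Phi_{-1}$ is a diffeomorphism of $\R^n$. A point $x\in A'\setminus A$ is moved by the flow, so $0\ne X(x)\in T(x)$, which gives a). If $\rho(\Phi_1(x))=0$, then
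\[
\ip{\nabla(\rho\circ\Phi_1)(x)}{X(x)}=\ip{\nabla\rho(\Phi_1(x))}{X(\Phi_1(x))}<0 .
\]
In particular $0\neq X(x)\in T(x)$, which gives b).
\end{proof}

\begin{proposition}\label{prop:large}
For all $R,\eps>0$ there is a trap $A$ with $|R\B\setminus A|<\eps$.
\end{proposition}

\begin{proof}
Let $d_0,d_1,\dots$ list each nonzero rational vector infinitely often. Starting from the trap $A_0$ of Lemma \ref{lem:seed}, use Lemma \ref{lem:absorb} to obtain traps $A_{m+1}\supset A_m$ with $|S(\inte A_m,d_m)\setminus A_{m+1}|<2^{-m}$. Put $O:=\bigcup_m\inte A_m$. Boundaries of traps are null sets, and $S(O,d)$ is the increasing union of the sets $S(\inte A_m,d)$. Hence
\begin{equation}\label{eq:sat}
|S(O,d)\setminus O|=0\qquad\forall d\in\mathbb Q^n\setminus\{0\}.
\end{equation}

Let $x\in E\cap R\B$, and take an admissible path with vertices $x=x_0,\dots,x_l\in\inte A_0$. After perturbing $x_1,\dots,x_l$, all edge vectors are rational. For all $w$ in a small ball around $0$, the path translated by $w$ is admissible and ends in $O$. If $x_{i+1}+w\in O$ for almost all such $w$, then \eqref{eq:sat} gives $x_i+w\in O$ for almost all such $w$. By backward induction, $O$ contains almost every point of a neighborhood of $x$.

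Countably many of these neighborhoods cover $E\cap R\B$. Thus $|R\B\setminus O|=0$, and we may take $A:=A_m$ with $m$ large.
\end{proof}

The connectedness required in Definition \ref{def:trap} is used only in the following lemma.

\begin{lemma}\label{lem:push}
For each trap $A$ and each $R>0$ there is a defining function $\rho$ with $\nabla\rho\ne0$ on $R\B\setminus\inte A$.
\end{lemma}

\begin{proof}
Put $M:=\R^n\setminus A$, and take a defining function $\rho_0$ that equals $\|x\|$ for large $\|x\|$. Its critical points in $M$ form a compact subset of $M$. Let $\chi$ be smooth, compactly supported in $M$, and equal to $1$ on an open neighborhood $W$ of this subset. By Sard's theorem, $\nabla\rho_0$ has regular values $a$ arbitrarily close to $0$. For small such $a$, the function $\rho_1:=\rho_0-\chi\ip{a}{\cdot}$ is still a defining function, and its critical points in $M$ lie in $W$. They are nondegenerate and form a compact set, so there are finitely many.

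The compactly supported diffeomorphisms of a connected manifold act transitively on it. As $n\ge2$, the manifold $M$ stays connected when finitely many points are removed, so we can move the critical points one at a time while fixing the others. This gives a diffeomorphism $\Psi$ of $\R^n$, equal to the identity near $A$, that takes all of them outside $R\B$. Put $\rho:=\rho_1\circ\Psi^{-1}$.
\end{proof}

\section{Epi-Smoothing via Penalization}\label{sec:main}

The gradients of a mollification of $e$ approach $\partial^+e$, which may well meet $K$. We correct this by penalizing the complement of a trap.

\begin{lemma}\label{lem:penalty}
Assume {\rm(A)} and {\rm(B)}, and let $R,\eps>0$. Then there are a smooth function $g:\R^n\to\R$ and a compact set $A$ such that
\begin{itemize}
\item[a)] $g\ge e-\eps$ on $\R^n$,
\item[b)] $g\le e+\eps$ on $A$, and $|R\B\setminus A|<\eps$,
\item[c)] $jg(x)\notin Z$ for all $x\in\R^n$.
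\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $R\B$ contains the base of $Z$. Take $A$ from Proposition \ref{prop:large} and $\rho$ from Lemma \ref{lem:push}. Let $q_i$ be the convolution of $q$ with a smooth probability density supported in $\frac1i\B$, and put $\phi_i:=\frac\kappa2\|\cdot\|^2+q_i$. The $q_i$ are concave and equi-Lipschitz, and converge to $q$ uniformly on $\R^n$. Hence $\phi_i\to e$ uniformly, and for $x^i\to x$ the sequence $\{\nabla\phi_i(x^i)\}$ is bounded with all cluster points in $\partial^+e(x)$.

Let $\beta$ be the smooth convex function that vanishes on $(-\infty,0]$ and has $\beta'(t)=\exp(-1/t)$ for $t>0$. Note that $0\le\beta(t)\le t\beta'(t)$. The functions
\[
g_i:=\phi_i+i\,\beta\circ\rho
\]
satisfy a) and b) for large $i$. Suppose that c) fails for infinitely many $i$. Then, along a subsequence, there are $x^i\to x\in R\B$ with $jg_i(x^i)\in Z$ and $\nabla\phi_i(x^i)\to p\in\partial^+e(x)$. Since $Z$ is compact, the vectors
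\[
\nabla g_i(x^i)=\nabla\phi_i(x^i)+t_i\nabla\rho(x^i),\qquad t_i:=i\beta'(\rho(x^i))\ge0,
\]
are bounded.

If $\rho(x)>0$, then $t_i\to\infty$ while $\nabla\rho(x)\ne0$, which is impossible. So $x\in A$. If $\rho(x)<0$, then $t_i=0$ for large $i$. If $\rho(x)=0$, then $\nabla\rho(x)\ne0$, and so $\{t_i\}$ is bounded. In both cases we may assume that $t_i\to t\ge0$, with $t\rho(x)=0$. It follows that
\[
0\le i\beta(\rho(x^i))\le t_i\rho(x^i)\to0 ,
\]
whence $g_i(x^i)\to e(x)$. As $Z$ is closed, $z:=p+t\nabla\rho(x)\in K(x)$.

Because $A$ is a trap, there is $d\in T(x)$ with $t\ip{\nabla\rho(x)}{d}\le0$. Then $\ip{p-z}{d}\ge0$, which contradicts the definition of $T(x)$.
\end{proof}

Moreau envelopes carry this over to arbitrary lsc functions.

\begin{proposition}\label{prop:seq}
Let $f:\R^n\to\R\cup\{+\infty\}$ be proper and lsc, and let $Z_1,Z_2,\dots$ be compact obstacles disjoint from $\Gamma_f$. Then there are smooth functions $g_k$, with $jg_k(x)\notin Z_k$ for all $x$, that converge to $f$ both epigraphically and almost everywhere. Moreover, $\inf g_k\to\inf f$. If $f$ is level-bounded, then $\bigcup_k\{g_k\le c\}$ is bounded for each $c\in\R$.
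\end{proposition}

\begin{proof}
Choose $R_k\ge k$ such that $\inte(R_k\B)$ meets $\dom f$ and contains the base of $Z_k$. Put $f_k:=f+\delta(\cdot\mid R_k\B)$ and $m_k:=\min f_k\in\R$. For $\lambda>0$, the envelope
\[
e(x):=\min_y\Big\{f_k(y)+\frac1{2\lambda}\|x-y\|^2\Big\}
\]
satisfies (A) with $\kappa=1/\lambda$, since $e-\frac\kappa2\|\cdot\|^2$ is a finite infimum of affine functions with slopes in $(R_k/\lambda)\B$.

We claim that $Z_k\cap\mathcal G_e=\emptyset$ for small $\lambda$. If $e$ is differentiable at $x$ and $y$ attains the minimum, then $\nabla e(x)=(x-y)/\lambda$. By the lower semicontinuity of $f_k$, it follows that $y=x-\lambda p$ attains the minimum for every $(x,e(x),p)\in\mathcal G_e$. If this triple also lies in $Z_k$ and $\lambda$ is small, then $y\in\inte(R_k\B)$. Hence $p\in\hat\partial f(y)$, that is,
\[
\Big(x-\lambda p,\ e(x)-\frac\lambda2\|p\|^2,\ p\Big)\in\Gamma_f .
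\]
If this happened for a sequence $\lambda\downarrow0$, the compactness of $Z_k$ would give a point of $Z_k\cap\Gamma_f$. This proves the claim.

Fix such a $\lambda=\lambda_k$ with $\lambda_k(1+|m_k|)\le1/k$, and call the envelope $e_k$. If $e_k(x)\le c$, then a minimizer $y$ has $f(y)\le c$ and $\|x-y\|^2\le2\lambda_k(c-m_k)$. Thus
\begin{equation}\label{eq:level}
\{e_k\le c\}\subset\{f\le c\}+\sqrt{2(1+|c|)/k}\;\B\qquad\forall c\in\R .
\end{equation}
Hence $\liminf e_k(x^k)\ge f(x)$ whenever $x^k\to x$. Since $e_k\le f$ on $R_k\B$, we also have $e_k\to f$ pointwise.

Choose $r_k\in(0,1/k]$ such that $|e_k(x)-e_k(x')|\le1/k$ for $x,x'\in R_k\B$ with $\|x-x'\|\le r_k$. Lemma \ref{lem:penalty}, applied to $e_k$, $Z_k$, $R_k$ and $\eps_k:=\min\{2^{-k},|r_k\B|\}$, yields $g_k$ and $A_k$.

From $g_k\ge e_k-2^{-k}$ and \eqref{eq:level} we get the lower inequality for epi-convergence, the bound $\inf g_k\ge\inf f-2^{-k}$, and the assertion on level sets. For $x\in\R^n$ and $k>\|x\|+1$, the ball $x+r_k\B$ lies in $R_k\B$, so it contains a point $x^k\in A_k$. Then $x^k\to x$ and $g_k(x^k)\le f(x)+1/k+2^{-k}$. This proves epi-convergence, and with it $\inf g_k\to\inf f$.

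Finally, by the Borel--Cantelli lemma, almost every $x$ belongs to $A_k$ for all large $k$. For such $x$ we have $g_k(x)-e_k(x)\to0$, and so $g_k(x)\to f(x)$.
\end{proof}

An exhaustion argument now gives our principal result.

\begin{theorem}[Separation theorem]\label{th:main}
Let $n\ge2$, let $f:\R^n\to\R\cup\{+\infty\}$ be proper and lsc, and let $U\subset J$ be an open obstacle. Then the following are equivalent:
\begin{itemize}
\item[a)] $\partial f(x)\cap U(x,f(x))=\emptyset$ for all $x\in\dom f$.
\item[b)] There is an epi-smoothing function $s$ for $f$ with $\Lambda_s\cap U=\emptyset$.
\end{itemize}
In b) one can arrange that each $s(\cdot,\mu)$ is smooth, that $s(\cdot,\mu)\to f$ almost everywhere and $\inf s(\cdot,\mu)\to\inf f$ as $\mu\downarrow0$, and that the $s(\cdot,\mu)$ are level-bounded uniformly in $\mu$ if $f$ is level-bounded.
\end{theorem}

\begin{proof}
Since $U$ is open, a) is equivalent to $\Gamma_f\cap U=\emptyset$. So b) implies a) by Lemma \ref{lem:incl}.

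Assume a). Take compact sets $Q_1\subset Q_2\subset\dots\subset U$ whose interiors in $J$ cover $U$. If $n=2$, enlarge $Q_k$ by the compact set $\{(x,r,\nabla\psi(x))\mid Q_k(x,r)\ne\emptyset\}\subset U$. Let $Z_k$ be the set whose fibers are the convex hulls of those of $Q_k$. It is compact by Carath\'eodory's theorem, it is an obstacle, and it lies in $U$.

Take $g_k$ from Proposition \ref{prop:seq} and put
\begin{equation}\label{eq:s}
s(x,\mu):=g_{\lceil1/\mu\rceil}(x).
\end{equation}
Every point of $U$ has a neighborhood contained in $Z_k$ for all large $k$, and therefore does not belong to $\Lambda_s$. The remaining properties are those of $\{g_k\}$.
\end{proof}

\section{Slopes, Subgradients and Supersolutions}\label{sec:cons}

Each choice of $U$ gives a result of its own. We first take the largest balls around the origin that contain no subgradients. The {\em limiting slope} of $f$ is
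\[
\sigma_f(x):=\liminf_{y\to x}\dist(0\mid\partial f(y))=\dist(0\mid\tilde\partial f(x)),
\]
where $y=x$ is allowed in the lower limit.

\begin{theorem}\label{th:slope}
Let $n\ge2$. Every proper lsc function $f:\R^n\to\R\cup\{+\infty\}$ has an epi-smoothing function $s$, with the additional properties in Theorem \ref{th:main}, such that for every sequence $\mu_k\downarrow0$ the following hold:
\begin{itemize}
\item[a)] $\|\nabla_xs(\cdot,\mu_k)\|$ epi-converges to $\sigma_f$.
\item[b)] $0\in\tilde\partial f(\bar x)$ if and only if $\nabla_xs(x^k,\mu_k)\to0$ for some $x^k\to\bar x$.
\item[c)] For $\bar x\in\dom f$, we have $0\in\partial f(\bar x)$ if and only if $\nabla_xs(x^k,\mu_k)\to0$ and $s(x^k,\mu_k)\to f(\bar x)$ for some $x^k\to\bar x$.
\item[d)] Suppose $\dom f$ is closed and $f$ is continuous relative to it. If $x^k\to\bar x$ and $\{\nabla_xs(x^k,\mu_k)\}$ is bounded, then $\bar x\in\dom f$ and $s(x^k,\mu_k)\to f(\bar x)$.
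\end{itemize}
\end{theorem}

\begin{proof}
As $\Gamma_f$ is closed, $m(x,r):=\dist(0\mid\Gamma_f(x,r))\in[0,+\infty]$ is lsc. Hence $U:=\{(x,r,v)\mid\|v\|<m(x,r)\}$ is an open obstacle, with $\psi=0$, and it is disjoint from $\Gamma_f$. Theorem \ref{th:main} gives $s$ such that
\begin{equation}\label{eq:slope}
\|v\|\ge m(x,r)\qquad\forall(x,r,v)\in\Lambda_s .
\end{equation}
By \eqref{eq:proj}, $\sigma_f(x)=\min_rm(x,r)$, and so $\|v\|\ge\sigma_f(x)$ for all $v\in G_s(x)$. This is the lower inequality in a). The upper one follows from Lemma \ref{lem:incl}, applied to an element of least norm in $\tilde\partial f(x)$ when this set is nonempty.

Item b) follows from a). Item c) follows from \eqref{eq:slope} with $r=f(\bar x)$ and from Lemma \ref{lem:incl}. In the situation of d), $m(x,r)=+\infty$ unless $x\in\dom f$ and $r=f(x)$. It then suffices to apply \eqref{eq:slope} to the cluster points of the jets.
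\end{proof}

There is no conflict with the mountain pass theorem. Stationary points of $s(\cdot,\mu)$ that are forced by topology but have no counterpart for $f$ leave every bounded set as $\mu\downarrow0$.

Small obstacles show that Lemma \ref{lem:incl} is optimal for every function.

\begin{theorem}\label{th:subdiff}
Let $n\ge2$ and let $f$ be proper and lsc. With intersections taken over all epi-smoothing functions for $f$,
\[
\partial f(x)=\bigcap_s\Lambda_s(x,f(x))\quad(x\in\dom f),\qquad
\tilde\partial f(x)=\bigcap_sG_s(x)\quad(x\in\R^n).
\]
Moreover, there is a single epi-smoothing function with
\[
\Liminf_{\mu\downarrow0}\gph\nabla_xs(\cdot,\mu)=\gph\tilde\partial f .
\]
\end{theorem}

\begin{proof}
In all three identities, Lemma \ref{lem:incl} shows that the subdifferential is contained in the other side.

If $v\notin\partial f(x)$, then $(x,f(x),v)$ has an open neighborhood $W\times B$ disjoint from $\Gamma_f$, where $B$ is a ball around $v$. This is an obstacle, so Theorem \ref{th:main} gives $s$ with $v\notin\Lambda_s(x,f(x))$. If $v\notin\tilde\partial f(x)$, we can take $W=B'\times(-\infty,+\infty]$ with a ball $B'$ around $x$, and we get $v\notin G_s(x)$.

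For the last assertion, cover the complement of $\gph\tilde\partial f$ by the interiors of countably many products of closed balls that are disjoint from $\gph\tilde\partial f$. Let $\{B_k'\times B_k\}$ list each product infinitely often. Apply Proposition \ref{prop:seq} with $Z_k:=B_k'\times[-k,+\infty]\times B_k$, and define $s$ by \eqref{eq:s}. On a fixed ball, $g_k\ge-k$ for large $k$ by \eqref{eq:lower}. Hence each product is missed by $\gph\nabla g_k$ for infinitely many $k$, and its interior is disjoint from the inner limit.
\end{proof}

Now let $\Omega\subset\R^n$ be nonempty and open, and let $H:\Omega\times\R^n\to\R$ be continuous. An lsc function $u:\Omega\to\R$ is a {\em viscosity supersolution} of $H(x,\nabla u)=0$ if $H(x,v)\ge0$ for all $x\in\Omega$ and $v\in\hat\partial u(x)$.

\begin{theorem}\label{th:HJ}
Let $n\ge2$. Suppose that the sets $\{v\mid H(x,v)<0\}$ are convex, and bounded locally uniformly in $x$. If $n=2$, suppose also that $H(x,\nabla\psi(x))<0$ on $\Omega$ for some $\psi\in C^1(\Omega)$. Let $u:\Omega\to\R$ be lsc and bounded below. Then $u$ is a viscosity supersolution if and only if it is the epi-limit on $\Omega$ of smooth functions $u_k$ with
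\[
\liminf_{k\to\infty}\ \min_{x\in Q}H(x,\nabla u_k(x))\ge0\qquad\text{for every compact }Q\subset\Omega .
\]
The $u_k$ can be chosen to converge to $u$ almost everywhere as well.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma \ref{lem:incl}, whose proof is local. Conversely, let $u$ be a supersolution. Extend it by $+\infty$ outside $\Omega$ and let $f$ be the lsc hull of the extension. Then $f$ is proper and agrees with $u$ on $\Omega$. The set $U:=\{(x,r,v)\mid x\in\Omega,\ H(x,v)<0\}$ is an open obstacle disjoint from $\Gamma_f$. Take $s$ from Theorem \ref{th:main} and put $u_k:=s(\cdot,1/k)$. If $H(x^k,\nabla u_k(x^k))\le-\eps<0$ along a subsequence with $x^k\in Q$, then these gradients are bounded. The jets $ju_k(x^k)$ then have a cluster point in $\Lambda_s\cap U$, a contradiction.
\end{proof}

\section{Necessity of the Hypotheses}\label{sec:sharp}

Let $f:\R^n\to\R$ be continuous. We call an epi-smoothing function {\em attentive} if $r=f(x)$ for all $(x,r,v)\in\Lambda_s$, that is, if values converge along convergent sequences with bounded gradients. Locally uniformly convergent smoothing functions are attentive, and so are those of Theorem \ref{th:slope}. For this class we can determine exactly which bounded open sets of gradients can always be avoided.

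\begin{theorem}\label{th:converse}
Let $n\ge2$ and let $V\subset\R^n$ be bounded and open. Then the following are equivalent:
\begin{itemize}
\item[a)] $V$ is convex.
\item[b)] Every continuous $f:\R^n\to\R$ with $\partial f(x)\cap V=\emptyset$ for all $x$ has an attentive epi-smoothing function with $G_s(x)\cap V=\emptyset$ for all $x$.
\end{itemize}
\end{theorem}

\begin{proof}
If $V$ is convex, then $\{(x,r,v)\mid v\in V\text{ or }r\ne f(x)\}$ is an open obstacle, and b) follows from Theorem \ref{th:main}.

Suppose that b) holds and $V$ is not convex. Adding a linear function to $f$ and $s$ shows that b) is invariant under translations of $V$. So we may assume that, for a unit vector $u$ and numbers $0<a<b<c$,
\[
0,\ bu\in V\qquad\text{and}\qquad au,\ -cu\notin V .
\]
Put $\ell:=\ip{u}{\cdot}$ and $f:=\min\{a\ell,-c\ell\}\le0$. Then $f$ is Lipschitz with constant $c$, and $\partial f(x)\subset\{au,-cu\}$ for all $x$. Let $s$ be as in b). Choose $\eta>0$ with $\{0,bu\}+\eta\B\subset V$, and set
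\[
\eps:=\eta/4,\qquad t^*:=(4b+c+3\eps)/\eta,\qquad R:=t^*+5 .
\]
For small $\mu$, the function $g:=s(\cdot,\mu)$ has the following properties on $R\B$:
\begin{itemize}
\item[(i)] $\|\nabla g\|>\eta$ and $\|\nabla g-bu\|>\eta$;
\item[(ii)] $g>f-\eps$, and $g(y)<f(y)+\eps$ for some $y$ with $\|y+2u\|\le1$;
\item[(iii)] at each point, $g<f+\eps$ or $\|\nabla g\|>2b+c$.
\end{itemize}
Here (i) holds because $G_s$ misses $V$, (ii) by epi-convergence, and (iii) by attentiveness. These properties survive small $C^1$ perturbations, so we may take $g$ smooth.

Let $\gamma(0)=y$ and $\gamma'=-(\nabla g(\gamma)-bu)/\|\nabla g(\gamma)-bu\|$. This curve stays in $(R-2)\B$ for $0\le t\le t^*$, and
\[
(g-b\ell)(\gamma(t^*))\le\eps+3b-\eta t^*=-b-c-2\eps .
\]
On $R\B\cap\{\ell\le1\}$ we have $g-b\ell>-b-c-\eps$ by (ii). Hence $\gamma$ runs from $\{\ell\le-1\}$ to $\{\ell>1\}$. At times when $g\ge f+\eps$, (iii) gives
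\[
(g\circ\gamma)'=-\|\nabla g-bu\|+b\ip{u}{\gamma'}\le-\|\nabla g\|+2b<-c ,
\]
so $g-f$ is decreasing along $\gamma$ at such times. Therefore $g\le f+\eps\le\eps$ on all of $\gamma$.

Now move the whole curve for time $1/2$ by the flow of $-\nabla g/\|\nabla g\|$. By (i), we have $g\le\eps-\eta/2=-\eps$ on the new curve. Its endpoints are still on opposite sides of $\{\ell=0\}$, so it meets this hyperplane. There $g>-\eps$ by (ii), a contradiction.
\end{proof}

The following examples address the other features of Theorem \ref{th:main}. In them we write $g_k:=s(\cdot,1/k)$.

\begin{example}[Equality in \eqref{eq:incl}]\label{ex:gc}
Let $f(x)=-|\ip{u}{x}|$ with $\|u\|=1$, so that $\partial f(0)=\{\pm u\}$. For any $s$, Lemma \ref{lem:incl} gives points tending to $0$ at which $\nabla g_k$ tends to $u$, and others at which it tends to $-u$. On the segments between them there are points with $\|\nabla g_k-u\|=1$. Hence $G_s(0)\ne\partial f(0)$.
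\end{example}

\begin{example}[One variable, and uniform convergence]
Let $f=-\|\cdot\|$, so that $\sigma_f\equiv1$. If $g_k\to f$ locally uniformly, then $g_k$ has local maximizers tending to $0$. For $n=1$ this follows from epi-convergence alone. Indeed, for $\delta>0$ and large $k$ we have $g_k(0)>-\delta/2$, whereas $g_k<-\delta/2$ at some point of $(-2\delta,0)$ and at some point of $(0,2\delta)$. So Theorem \ref{th:slope} fails for $n=1$, and in no dimension can locally uniform convergence be added to it.
\end{example}

\begin{example}[The condition in the plane]
Let $f$ be the indicator function of the unit circle in $\R^2$. Put $x^\perp:=(-x_2,x_1)$, $b(r):=\max\{1-r,0\}^2$, and
\[
U:=\{(x,r,v)\mid\|v-b(r)x^\perp\|<1\}.
\]
This set is open, has convex fibers, and satisfies a) of Theorem \ref{th:main}. Suppose that $\Lambda_s\cap U=\emptyset$. For large $k$, the function $g=g_k$ exceeds $1$ on $\bdry(2\B)$ and is less than $1$ at some $y\in2\B$, and the vector field $Y(x):=-\nabla g(x)+b(g(x))x^\perp$ has no zero in $2\B$. After a small $C^1$ perturbation, $g$ is smooth. Since $Y=-\nabla g$ where $g\ge1$, the forward orbit of $y$ stays in $\{g\le1\}$, and hence in $2\B$. By the Poincar\'e--Bendixson theorem, $Y$ has a zero in $2\B$, a contradiction. Thus Definition \ref{def:obs} b) cannot be omitted.
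\end{example}

\begin{example}[Dependence on the parameter]
Let $f=\delta(\cdot\mid S)$, where $S=\{0\}\cup\{u/i\mid i\ge1\}$ and $\|u\|=1$. Then $U=\{(x,r,v)\mid r\ne0\}$ is an open obstacle disjoint from $\Gamma_f$. Suppose that $\Lambda_s\cap U=\emptyset$ and that $s$ is jointly smooth in $(x,\mu)$. For all small $\mu$ we have $s(\cdot,\mu)>1$ on $\bdry(2\B)$, and $1$ is a regular value of $s(\cdot,\mu)$ in $2\B$. By Ehresmann's theorem, the compact manifolds $\{s(\cdot,\mu)\le1\}\cap2\B$ all have the same finite number of components. This is impossible, since they converge to $S$ in the Hausdorff metric. So joint smoothness cannot be required in Theorem \ref{th:main}.
\end{example}

\section{Constrained Optimization}\label{sec:opt}

Let $\phi:\R^n\to\R$ and $h:\R^n\to\R^m$ be $C^1$, let $C\subset\R^m$ be closed, and consider
\begin{equation}\label{eq:P}
\text{minimize }\ \phi(x)\quad\text{subject to}\quad h(x)\in C .
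\end{equation}
We assume that $S:=h^{-1}(C)$ is nonempty, and write $N(x\mid S):=\partial\delta(x\mid S)$ for the limiting normal cone.

For convex $C$, the smoothing function $\phi+\frac1{2\mu}\dist^2(h(\cdot)\mid C)$ is analyzed in \cite[Section 6]{BH}. Its approximate stationary points may cluster at infeasible points, and a constraint qualification at infeasible points is used there to exclude this. For example, if $\phi=0$, $h(x)=\|x\|^2-1$ and $C=\{0\}$, the origin is stationary for every $\mu$. By Theorem \ref{th:slope}, this defect can always be removed by a different choice of smoothing function.

\begin{corollary}
Let $n\ge2$. Then $f:=\phi+\delta(\cdot\mid S)$ has an epi-smoothing function $s$ with the following property. If $\mu_k\downarrow0$, $x^k\to\bar x$ and $\nabla_xs(x^k,\mu_k)\to0$, then
\[
h(\bar x)\in C,\qquad s(x^k,\mu_k)\to\phi(\bar x),\qquad 0\in\nabla\phi(\bar x)+N(\bar x\mid S).
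\]
If, in addition, $\dist(x\mid S)\le\theta\dist(h(x)\mid C)$ for some $\theta>0$ and all $x$ near $\bar x$, then $\bar x$ is a Karush--Kuhn--Tucker point of \eqref{eq:P}, that is, $0\in\nabla\phi(\bar x)+h'(\bar x)^TN(h(\bar x)\mid C)$.
\end{corollary}

\begin{proof}
The function $f$ is continuous relative to its closed domain, so $\tilde\partial f=\partial f=\nabla\phi+N(\cdot\mid S)$. The first assertion is thus Theorem \ref{th:slope} b) and d). The error bound implies $N(\bar x\mid S)\subset h'(\bar x)^TN(h(\bar x)\mid C)$ by \cite[Theorem 4.1]{HJO}, which gives the second.
\end{proof}

\section{Final Remarks}

In two or more variables, limiting stationarity is exactly what first-order epi-smoothing can guarantee for an arbitrary lsc function. No epi-smoothing function excludes a limiting stationary point, and one of them excludes all other points, in the sense of Theorem \ref{th:slope}. The distinction made in \cite{BH} between epi-convergence and continuous convergence is essential for this, even for Lipschitz functions.

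These are existence results. The traps depend on $f$ globally, and we give no bound on the cost of constructing them or on the Lipschitz constants of the gradients. It would be useful to identify structured classes of functions for which they can be computed efficiently. We have also left open which functions admit equality in \eqref{eq:incl}.

\end{document}
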